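\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}

\title{A short proof of the strong optimality result\\ for anisotropic self--similar Gaussian textures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clausel and Vedel~\cite{CV} showed that the local critical Besov exponent of a planar harmonizable operator scaling Gaussian field is largest when the anisotropy of the analyzing space is that of the field, all anisotropies having trace two, and that it then equals the Hurst index. We give an elementary proof, without wavelets and without comparing the eigenvalues or eigenvectors of the two anisotropies. The optimality follows from Jensen's inequality and the integrability of a negative power of the increments. The exceptional null set is the same for all analyzing anisotropies and all $p,q\in[1,+\infty]$.
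\end{abstract}

\section{Introduction and motivations}

Textures such as bone radiographs and rough surfaces often look alike at all scales while behaving differently in different directions~\cite{BE,DH}. The operator scaling Gaussian fields of Bierm\'e, Meerschaert and Scheffler~\cite{BMS} describe this situation by a matrix $E_0$ and an index $H_0$. Roux et al.~\cite{RCVJA} estimate these parameters by measuring the smoothness of an image with many trial anisotropies and keeping the one that gives the largest value. The function spaces behind this procedure are the anisotropic Besov spaces~\cite{ACJRV}.

In~\cite{CV}, Clausel and Vedel justified the procedure by their \emph{strong optimality result}: in the plane, with traces normalized to two, the largest critical exponent is $H_0$ and it is attained at $E_0$. Their proof starts from the wavelet analysis of~\cite{CVb}, which treats analyzing matrices that commute with $E_0$. It then reduces to a diagonalizable $E_0$ by a comparison theorem for Gaussian fields, and ends with a discussion of five possible orderings of directional exponents.

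The purpose of this note is to prove the whole theorem directly. The idea is to compare areas. A function with smoothness $s$ for \emph{some} anisotropy of trace two has increments of mean size $O(r^s)$ over a set of lags of area about $r^2$. The power $-\gamma$ of its increments is therefore not integrable when $\gamma>2/s$. For the Gaussian field, scaling shows that this power is integrable when $\gamma<2/H_0$. Hence $s\le H_0$. The integral does not involve the analyzing matrix, so one null set serves for all of these uncountably many matrices, whereas the argument of~\cite{CV} is written for one matrix at a time. That the value $H_0$ is attained follows from Kolmogorov's continuity theorem and a union bound.

Integrating negative powers of increments is the classical energy method of Frostman (see~\cite{Kah}), and deducing the irregularity of a path from its occupation measure goes back to Berman~\cite{Ber}. For one--parameter processes, Besov irregularity is obtained from local times in~\cite{BN}, and lower bounds on oscillations are obtained from Riesz potentials in~\cite{HTV}. Negative powers of directional seminorms also define the energies in affine Sobolev inequalities, see~\cite{HL}. We use no result from these works. The regularity half of our proof is a standard discretization argument; a modulus of continuity adapted to $E_0$ was established by Bierm\'e and Lacaux~\cite{BL}.

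Section~\ref{s:model} describes the fields and Section~\ref{s:besov} the spaces. The theorem is stated in Section~\ref{s:main} and proved in Section~\ref{s:proof}.

Throughout, $\mathcal E^+$ is the set of real $2\times2$ matrices with spectrum in $\{\mathrm{Re}\,z>0\}$, and $\mathcal E_2^+$ consists of those of trace $2$. We write $r^A=\exp(A\log r)$. Recall that $\det r^A=r^{\mathrm{Tr}A}$, and that $r^A\to0$ as $r\to0$ when $A\in\mathcal E^+$. Diagonalizable means diagonalizable over $\R$. The letter $C$ denotes positive finite constants, which may depend on the sample path in pathwise estimates.

\section{Presentation of the model}\label{s:model}

Fix $E_0\in\mathcal E_2^+$ and $0<H_0<\min_{\lambda\in\mathrm{Sp}(E_0)}\mathrm{Re}\,\lambda$. Let $\rho$ be continuous on $\R^2$, positive away from the origin, and such that $\rho(a^{E_0^t}\xi)=a\rho(\xi)$ for $a>0$. As in~\cite{CV}, we assume that $\int(1\wedge|\xi|^2)\rho(\xi)^{-2H_0-2}\rmd\xi<\infty$. The harmonizable operator scaling Gaussian field of~\cite{BMS} is
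\[
X(x)=\mathrm{Re}\int_{\R^2}\big(e^{i\langle x,\xi\rangle}-1\big)\rho(\xi)^{-H_0-1}\rmd\widehat W(\xi),
\]
where $\widehat W$ is a complex Gaussian white noise. In other words, up to a normalizing constant, $X$ is the real centered Gaussian field with $X(0)=0$ and
\begin{equation}\label{e:var}
\E\Big(\sum_j c_jX(x_j)\Big)^2=\int_{\R^2}\Big|\sum_jc_je^{i\langle x_j,\xi\rangle}\Big|^2\rho(\xi)^{-2H_0-2}\rmd\xi
\qquad\Big(c_j\in\R,\ \sum_jc_j=0\Big).
\end{equation}
Its covariance is continuous, by dominated convergence. A change of variables in~\eqref{e:var} gives stationarity of the increments and operator scaling: for $x\in\R^2$ and $a>0$,
\begin{equation}\label{e:scal}
\{X(x+a^{E_0}y)-X(x)\}_{y\in\R^2}\overset{\mathcal L}{=}\{a^{H_0}X(y)\}_{y\in\R^2}.
\end{equation}
We always work with the continuous modification of $X$, whose existence is checked in Section~\ref{s:lower}.

For example, $E_0=\Id$ and $\rho(\xi)=|\xi|$ give the fractional Brownian field. The choice $E_0=\mathrm{diag}(b,2-b)$ and $\rho(\xi)=|\xi_1|^{1/b}+|\xi_2|^{1/(2-b)}$, with $0<b<1$, gives a texture that scales differently along the two axes.

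\section{Anisotropic notions of smoothness}\label{s:besov}

Let $\Delta_hf(x)=f(x+h)-f(x)$, let $\Delta_h^k$ be the $k$th power of this operator, and let $\|\cdot\|_p$ be the norm of $L^p(\R^2)$. We use the definitions of~\cite{CV}.

\begin{definition}\label{d:besov}
Let $D\in\mathcal E_2^+$ be diagonalizable, with eigenvalues $\lambda_1,\lambda_2$ and a corresponding basis of unit eigenvectors $e_1,e_2$. Let $s>0$ and $p,q\in[1,+\infty]$, and fix integers $M_\ell>s/\lambda_\ell$. A function $f\in L^p(\R^2)$ belongs to $B^s_{p,q}(\R^2,D)$ if, for $\ell=1,2$, the function
\[
w_\ell(t)=t^{-s/\lambda_\ell}\,\|\Delta^{M_\ell}_{te_\ell}f\|_p
\]
belongs to $L^q((0,1),\mathrm dt/t)$.
\end{definition}

The proof below applies to any choice of the integers $M_\ell$ and of the eigenvectors.

\begin{definition}\label{d:exp}
We write $f\in B^s_{p,q,loc}(\R^2,D)$ if $\varphi f\in B^s_{p,q}(\R^2,D)$ for every $\varphi\in C_c^\infty(\R^2)$. The local critical exponent of $f$ is
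\[
\alpha_{f,loc}(D,p,q)=\sup\{s>0:\ f\in B^s_{p,q,loc}(\R^2,D)\},\qquad \sup\emptyset=0.
\]
\end{definition}

If $E\in\mathcal E_2^+$ is not diagonalizable, its eigenvalues are equal or complex conjugate, so both have real part $1$. Its real diagonalizable part is then $\Id$ and, following~\cite[Section~4]{CV}, we read $\alpha_{f,loc}(E,p,q)$ as $\alpha_{f,loc}(\Id,p,q)$.

\begin{remark}
This convention agrees with the Fourier definition used in~\cite{CVb} for arbitrary $E$. The fact is Corollary~5.1 there; we include a short proof, although Section~\ref{s:proof} does not depend on it.

Take $\chi\in C_c^\infty(\R^2)$ equal to $1$ near $0$, and let $S_j^E$ be the Fourier multiplier with symbol $\chi(2^{-jE^t}\xi)$. These operators are uniformly bounded on $L^p$. For $f\in L^p$ and $s>0$, the Fourier definition requires $(2^{js}\|S^E_{j+1}f-S^E_jf\|_p)_{j\ge0}\in\ell^q$. For diagonalizable $E$, it is equivalent to Definition~\ref{d:besov} by~\cite[Theorem~5.8]{Tri}. Summing a geometric series shows that the supremum of the admissible $s$ is that of the $s>0$ for which $\|f-S_j^Ef\|_p=O(2^{-js})$.

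Now let $E$ be non--diagonalizable, let $(F,G)$ be $(E,\Id)$ or $(\Id,E)$, and let $0<c<1$. Since $F-cG\in\mathcal E^+$, for large $j$ the symbol of $S^F_j$ equals $1$ on the support of the symbol of $S^G_{\lfloor cj\rfloor}$. Thus
\[
\|f-S_j^Ff\|_p=\|(1-S_j^F)(f-S^G_{\lfloor cj\rfloor}f)\|_p\le C\|f-S^G_{\lfloor cj\rfloor}f\|_p .
\]
Letting $c\to1$ shows that $E$ and $\Id$ give the same exponent.
\end{remark}

\section{Statement of the main result}\label{s:main}

The following is Theorem~1 of~\cite{CV}, with a null set that is also independent of $(p,q)$.

\begin{theorem}\label{t:main}
Let $E_0$, $H_0$ and $X$ be as in Section~\ref{s:model}. Almost surely, for all $(p,q)\in[1,+\infty]^2$,
\[
\alpha_{X,loc}(E_0,p,q)=\sup\{\alpha_{X,loc}(D,p,q):\ D\in\mathcal E_2^+\text{ diagonalizable}\}=H_0 .
\]
\end{theorem}

Let $D_0$ be the real diagonalizable part of $E_0$, that is, $D_0=E_0$ if $E_0$ is diagonalizable and $D_0=\Id$ otherwise. The theorem amounts to two assertions.
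\begin{itemize}
\item \emph{Regularity.} Almost surely, $X\in B^s_{p,q,loc}(\R^2,D_0)$ for all $0<s<H_0$ and all $p,q$.
\item \emph{Optimality.} Almost surely, $X\notin B^s_{p,q,loc}(\R^2,D)$ for all $s>H_0$, all $p,q$ and all diagonalizable $D\in\mathcal E_2^+$.
\end{itemize}

\section{Proof of Theorem~\ref{t:main}}\label{s:proof}

\subsection{Regularity}\label{s:lower}

Let $\sigma(h)$ be the standard deviation of $X(x+h)-X(x)$. It does not depend on $x$, and it is continuous and subadditive in $h$. If a matrix $A$ commutes with $E_0$ and $A-cE_0\in\mathcal E^+$, then~\eqref{e:scal} gives
\begin{equation}\label{e:sigma}
\sigma(r^A\theta)=r^{cH_0}\sigma(r^{A-cE_0}\theta)\le Cr^{cH_0}\qquad(0<r\le1,\ |\theta|=1).
\end{equation}
With $A=\Id$ and $c=1/2$, we get $\sigma(h)\le C|h|^{H_0/2}$ for $|h|\le1$. By Kolmogorov's theorem~\cite[Theorem~3.23]{Kal}, a centered Gaussian field satisfying this bound has a modification that is locally H\"older of every order less than $H_0/2$. We shall use the order $\eta=H_0/4$.

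Let $G_n$ be the set of points of $n^{-1}\mathbb Z^2$ of norm at most $n$. There are $O(n^8)$ pairs of such points, and $\sum_n n^8e^{-(\log n)^2/2}<\infty$. By the Gaussian tail bound and the Borel--Cantelli lemma, almost surely, for all large $n$,
\[
|X(u)-X(v)|\le\sigma(u-v)\log n\qquad(u,v\in G_n).
\]
Fix such a path. For $x$ in a bounded set and small $h\ne0$, take $n=\lceil|h|^{-1/\eta}\rceil$ and points $u,v\in G_n$ within $1/n$ of $x+h$ and $x$ respectively. Then $\sigma(u-v)\le\sigma(h)+Cn^{-\eta}$, so
\[
|\Delta_hX(x)|\le Cn^{-\eta}+\sigma(u-v)\log n\le C\big(\sigma(h)+|h|\big)\log(1/|h|).
\]
For $\varphi\in C_c^\infty(\R^2)$, the function $\Delta_h(\varphi X)=\varphi(\cdot+h)\Delta_hX+X\Delta_h\varphi$ obeys the same bound and is supported in a fixed bounded set.

Let $\lambda_\ell$ and $e_\ell$ be the eigenvalues and unit eigenvectors of $D_0$. For every $c\in(0,1)$, we may apply~\eqref{e:sigma} with $A=D_0$, $\theta=e_\ell$ and $r=t^{1/\lambda_\ell}$, which gives $\sigma(te_\ell)\le Ct^{cH_0/\lambda_\ell}$. Since $H_0<\lambda_\ell$, we obtain, for all $p$, all $M\ge1$ and small $t$,
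\[
\|\Delta^M_{te_\ell}(\varphi X)\|_p\le2^{M-1}\|\Delta_{te_\ell}(\varphi X)\|_p\le Ct^{cH_0/\lambda_\ell}\log(1/t).
\]
The left side is also bounded in $t$. Hence $\varphi X\in B^s_{p,q}(\R^2,D_0)$ for all $0<s<cH_0$ and all $q$. Letting $c\to1$ proves the regularity assertion.

\subsection{Optimality}\label{s:upper}

Let $Q=[0,1]^2$ and let $U$ be the closed unit disc. For an integer $m\ge1$ and $\gamma>0$, set
\[
V_mf(x,h)=\sum_{k=m+1}^{2m}|\Delta_h^kf(x)|,\qquad
I_{m,\gamma}(f)=\int_U\int_Q V_mf(x,h)^{-\gamma}\rmd x\rmd h,
\]
with $0^{-\gamma}=+\infty$. We use $m$ differences because the norm of a nondegenerate Gaussian vector in $\R^m$ has negative moments of every order less than $m$.

\begin{lemma}\label{l:finite}
If $0<\gamma<\min(m,2/H_0)$, then $I_{m,\gamma}(X)<\infty$ almost surely.
\end{lemma}

\begin{proof}
By~\eqref{e:scal}, the function $g(h)=\E\,[V_mX(x,h)^{-\gamma}]$ does not depend on $x$ and satisfies $g(a^{E_0}h)=a^{-\gamma H_0}g(h)$. For $h\neq0$ and real numbers $c_k$, not all zero,~\eqref{e:var} gives
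\[
\E\Big(\sum_{k=m+1}^{2m}c_k\Delta_h^kX(0)\Big)^2
=\int_{\R^2}\Big|\sum_{k=m+1}^{2m}c_k\big(e^{i\langle h,\xi\rangle}-1\big)^k\Big|^2\rho(\xi)^{-2H_0-2}\rmd\xi>0,
\]
since a nonzero polynomial has finitely many roots. So the Gaussian vector $(\Delta_h^kX(0))_{m<k\le2m}$ has an invertible covariance matrix, which is continuous in $h$. Its density is therefore bounded, uniformly for $h$ in the shell $\Gamma=U\setminus2^{-E_0}U$, whose closure is a compact subset of $\R^2\setminus\{0\}$. As $\gamma<m$,
\[
\sup_\Gamma g\le1+C\int_{\{z\in\R^m:\,|z|\le1\}}|z|^{-\gamma}\rmd z<\infty .
\]
Every $h\in U\setminus\{0\}$ lies in $2^{-nE_0}\Gamma$ for some $n\ge0$: take the largest $n$ with $2^{nE_0}h\in U$. Since $\det2^{-nE_0}=2^{-2n}$, Tonelli's theorem gives
\[
\E\, I_{m,\gamma}(X)=\int_Ug\le\sum_{n\ge0}2^{-n(2-\gamma H_0)}\int_\Gamma g<\infty.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:infinite}
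With the notation of Definition~\ref{d:besov}, let $f\in B^s_{p,q}(\R^2,D)$. If $m\ge M_1+M_2$ and $\gamma>2/s$, then $I_{m,\gamma}(f)=+\infty$.
\end{lemma}

\begin{proof}
We have $\Delta_{u+v}=\tau_v\Delta_u+\Delta_v$, where $\tau_vf=f(\cdot+v)$, and these operators commute. For $k\ge M_1+M_2$, each term of the binomial expansion of $\Delta_{u+v}^k$ contains the factor $\Delta_u^{M_1}$ or the factor $\Delta_v^{M_2}$. Since $\|\cdot\|_{L^1(Q)}\le\|\cdot\|_p$, this classical observation yields
\begin{equation}\label{e:split}
\int_QV_mf(x,t_1e_1+t_2e_2)\rmd x\le C\big(\|\Delta^{M_1}_{t_1e_1}f\|_p+\|\Delta^{M_2}_{t_2e_2}f\|_p\big).
\end{equation}
Moreover, for $0<T\le1$, H\"older's inequality for the measure $\mathrm dt/t$ gives
\begin{equation}\label{e:mean}
\frac1T\int_0^T\|\Delta^{M_\ell}_{te_\ell}f\|_p\rmd t
\le T^{s/\lambda_\ell}\int_0^Tw_\ell(t)\,\frac tT\,\frac{\mathrm dt}t
\le T^{s/\lambda_\ell}\,\|w_\ell\|_{L^q((0,1),\mathrm dt/t)} .
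\end{equation}
The parallelogram $P_r=\{t_1e_1+t_2e_2:\ 0<t_\ell<r^{\lambda_\ell}\}$ lies in $U$ for small $r$. Since $\lambda_1+\lambda_2=2$, its area is $\kappa r^2$, where $\kappa=|\det(e_1,e_2)|>0$. By~\eqref{e:split} and by~\eqref{e:mean} with $T=r^{\lambda_\ell}$, the mean of $V_mf$ over $Q\times P_r$ is at most $Cr^s$. Jensen's inequality for the convex decreasing function $y\mapsto y^{-\gamma}$ now gives
\[
I_{m,\gamma}(f)\ge\kappa r^2\,(Cr^s)^{-\gamma},
\]
and the right side tends to $+\infty$ as $r\to0$.
\end{proof}

We can now conclude. By Lemma~\ref{l:finite}, almost surely $I_{m,\gamma}(X)<\infty$ for all rational $\gamma\in(0,2/H_0)$ and all integers $m>\gamma$. Suppose that such a path belongs to $B^s_{p,q,loc}(\R^2,D)$ for some $s>H_0$, some $p,q$ and some diagonalizable $D\in\mathcal E_2^+$. Choose a rational $\gamma\in(2/s,2/H_0)$, an integer $m>\max(\gamma,M_1+M_2)$, and $\varphi\in C_c^\infty(\R^2)$ equal to $1$ on $Q+2mU$. Lemma~\ref{l:infinite} gives
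\[
I_{m,\gamma}(X)=I_{m,\gamma}(\varphi X)=+\infty,
\]
a contradiction. This proves the optimality assertion, and with it Theorem~\ref{t:main}.\qed

\end{document}
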